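\documentclass[12pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Rigid Submodular Energy Functions\\ and the Limits of Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auxiliary variables are the usual means of bringing a Gibbs energy to a
form that can be minimized quickly. They turn every submodular Boolean
polynomial of order three into a graph cut, but they fail to do so for some
polynomials of order four. This leaves the possibility that another
restricted class of submodular energies, such as those of some fixed order,
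represents all submodular polynomials exactly.

We prove that no proper class of submodular polynomials closed under fixing
and identifying variables does so. Call a submodular polynomial \emph{rigid}
if, in every exact representation of it by a submodular energy, each
auxiliary variable can be replaced by a non-decreasing function of at most
one original variable. There may be any finite number of auxiliary variables,
with any finite totally ordered sets of labels. We show that every submodular
polynomial in $n$ variables is obtained from a rigid one in $12n$ variables
by fixing and identifying variables. For each $d\ge4$ we give a submodular
polynomial of order $d$ that has no submodular representation of smaller
order. For each even $N\ge6$ we give a submodular polynomial of order four in
$N$ variables, every representation of which by a sum of submodular terms has
a term in at least $N$ variables. These two statements remain true when the
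auxiliary variables are summed out of the Gibbs distribution instead of being
minimized over.
\end{abstract}

\section{Introduction}

A Gibbs estimate is a minimizer of an energy function $P$. A standard way to
compute it is to find a simpler energy $G$ in more variables such that
$P(\x)=\min_\z G(\x,\z)$. For Boolean variables $G$ can always be taken
quadratic \cite{Ros}, but a general quadratic energy is hard to minimize. So
when $P$ is submodular one wants $G$ to be submodular too. A quadratic
submodular $G$ is minimized by one graph cut \cite{Ham,GPS}. Such a $G$
exists for every submodular polynomial of order three \cite{BM,KZ}. Zalesky
\cite{Zal} constructed it for a class of polynomials of arbitrary order and
left the general case open. \v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ} then
found submodular polynomials of order four for which it does not exist.
McQuillan \cite{McQ} proved an analogous result for variables that are summed
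out, in the setting of \cite{BDGJM}.

These counterexamples concern quadratic $G$, and there are other natural
targets. One is the class of sums of submodular terms in few variables each.
Such sums can be minimized by flow techniques \cite{Kol}. For terms of
bounded size with polynomially bounded integer values the time is, up to
polylogarithmic factors, that of a maximum flow \cite{AKMSV}. A larger target
is the class of submodular polynomials of bounded order, where only the whole
polynomial has to be submodular. Ramalingam, Russell, Ladick\'y and Torr
\cite{RRLT} list as open the decomposition of polynomials of order four or
more into small submodular terms. We know of no published result excluding
that every submodular function is represented by a submodular polynomial of
order four.

We treat all such targets at once. Some submodular polynomials are
\emph{rigid}: every submodular $G$ that represents one of them turns into
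that polynomial when each auxiliary variable is replaced by a suitable
function of at most one original variable. Our main result
(Theorem~\ref{t:embed}) is that every submodular polynomial in $n$ variables
is obtained from a rigid one in $12n$ variables by fixing and identifying
variables. Hence a class of submodular energies that is closed under such
substitutions represents all submodular polynomials only if it already
contains all of them (Corollary~\ref{c:class}).

For the two targets above we get exact bounds. For every $d\ge4$ there is a
submodular polynomial of order $d$ whose order cannot be lowered even by one
while keeping submodularity (Theorem~\ref{t:order}). For every even $N\ge6$
there is a submodular polynomial of order four in $N$ variables that cannot
be represented by submodular terms in fewer than $N$ variables each
(Theorem~\ref{t:clique}). This answers the decomposition question in the
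negative, even when auxiliary variables are allowed. Terms in a linear number
of variables are also needed for some energies of bounded order and bounded
interaction range on a cycle (Theorem~\ref{t:local}). These three theorems
hold for summation as well as for minimization. All the results concern exact
representation. They are not lower bounds on the time of minimization.

We start from the monotone dependence of minimizers on fixed variables
\cite{Top}. It underlies the block algorithm of \cite{Zal}, and in
\cite{RRLT} it is used to regard auxiliary variables as monotone Boolean
functions. We add the following observation. Wherever the submodular
inequality for $P$ is an equality, the least optimal value of an auxiliary
variable respects unions, and the greatest respects intersections. The second
condition is analogous to the one defining modular cuts of a matroid
\cite{Cra}. Together they give a criterion of rigidity, which we verify with
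the help of a small projective geometry.

\section{Representation of Functions by Submodular Energies}

Let $\V=\{1,\ldots,n\}$. We identify Boolean vectors with subsets of $\V$
and write $S+i$, $S-i$ for $S\cup\{i\}$, $S\setminus\{i\}$. A real function
on $\{0,1\}^n$ is identified with its multilinear polynomial $P$. The first
and second partial derivatives of $P$ are denoted by $P_i$ and $P_{i,j}$.

An \emph{energy} is a function $G$ with values in $\mathbb R\cup\{+\infty\}$
of finitely many variables, each ranging over a finite totally ordered set.
It is \emph{submodular} if
\begin{equation}\label{e:sub}
G(\x\wedge\y)+G(\x\vee\y)\le G(\x)+G(\y)
\end{equation}
for all $\x,\y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and
maximum. A polynomial $P$ is submodular if and only if $P_{i,j}\le0$ on
$\{0,1\}^n$ for all $i\ne j$ (see, for example, \cite{Zal}).

We call $\x,\y$ a \emph{modular pair} of $P$ if (\ref{e:sub}) is an equality
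for $P$. Comparable vectors form a modular pair. So do $S+i$ and $S+j$ when
$i,j\notin S$ and $P_{i,j}(S)=0$. Adding an affine function to $P$ does not
change its modular pairs.

\begin{defn}
An energy $G(\x,\z)$ represents a polynomial $P$ \emph{by minimization},
respectively \emph{by summation}, if for all $\x\in\{0,1\}^n$
\[
P(\x)=\min_\z G(\x,\z),\qquad\text{respectively}\qquad
e^{-P(\x)}=\sum_\z e^{-G(\x,\z)} .
\]
\end{defn}

The \emph{order} of an energy is the least $d$ such that it is a sum of
functions of at most $d$ variables each. These functions need not be
submodular. For a Boolean polynomial the order is the degree. The
\emph{clique size} of a submodular energy is the least $k$ such that it is a
sum of \emph{submodular} functions of at most $k$ variables each.

A \emph{substitution} replaces every variable of an energy by a
non-decreasing function of at most one of the Boolean variables
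$x_1,\ldots,x_n$. Fixing Boolean variables and identifying them are
substitutions. A substitution commutes with $\wedge$ and $\vee$, and it does
not increase the number of variables in any term. This gives the next
statement.

\begin{prop}\label{p:subst}
A substitution preserves submodularity and increases neither the order nor
the clique size.
\end{prop}

\begin{defn}
A submodular polynomial $P$ is \emph{rigid} if for every submodular energy
$G$ that represents $P$ by minimization there is a substitution $\z=\z(\x)$
such that $P(\x)=G(\x,\z(\x))$ for all $\x$.
\end{defn}

\section{Rigid Boolean Polynomials}

In this section $P$ is a submodular polynomial.

\begin{defn}
A pair $L\le U$ of non-decreasing functions $\{0,1\}^n\to\{0,1\}$ is
\emph{admissible} for $P$ if, for every modular pair $\x,\y$ of $P$,
\begin{equation}\label{e:adm}
L(\x\vee\y)=L(\x)\vee L(\y),\qquad U(\x\wedge\y)=U(\x)\wedge U(\y).
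\end{equation}
It is \emph{trivial} if $L\le\tau\le U$ for some
$\tau\in\{0,1,x_1,\ldots,x_n\}$.
\end{defn}

By monotonicity, the choices $\tau=0$, $\tau=1$ and $\tau=x_i$ are possible
exactly when, respectively,
\begin{equation}\label{e:triv}
L(\V)=0;\qquad U(\varnothing)=1;\qquad
L(\V-i)=0\ \text{ and }\ U(\{i\})=1 .
\end{equation}

By a \emph{threshold} we mean the indicator $t(\z)$ of an inequality
$z_k\ge l$. Thresholds are used in two ways. First, for
$\tau\in\{0,1,x_1,\ldots,x_n\}$ the set of $(\x,\z)$ with $t(\z)=\tau(\x)$ is
closed under $\wedge$ and $\vee$. So a submodular $G$ stays submodular if it
is set to $+\infty$ outside this set. We call this \emph{tying $t$ to
$\tau$}. Second, suppose that all thresholds have been tied and that
$G(\x,\cdot)$ still has a finite value for every $\x$. Then this value is
taken at a single point $\z(\x)$. The thresholds of $z_k$ are pointwise
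comparable, whereas $x_i$ and $x_j$ are not comparable for $i\ne j$.
Therefore $\z(\x)$ is a substitution.

\begin{thm}\label{t:crit}
A submodular polynomial is rigid if and only if all its admissible pairs are
trivial.
\end{thm}

\begin{proof}
Let all admissible pairs of $P$ be trivial, and let a submodular $G$
represent $P$ by minimization. Denote by $\M(\x)$ the set of minimizers of
$G(\x,\cdot)$. For $\z\in\M(\x)$ and $\z'\in\M(\y)$,
\[
P(\x\wedge\y)+P(\x\vee\y)\le
G(\x\wedge\y,\z\wedge\z')+G(\x\vee\y,\z\vee\z')\le P(\x)+P(\y).
\]
Hence for a modular pair $\x,\y$
\begin{equation}\label{e:min}
\z\wedge\z'\in\M(\x\wedge\y),\qquad \z\vee\z'\in\M(\x\vee\y).
\end{equation}
Take a threshold $t$, and let $L(\x)$ and $U(\x)$ be its least and greatest
values on $\M(\x)$. For comparable $\x,\y$, relation (\ref{e:min}) shows that
$L$ and $U$ are non-decreasing. For any modular pair it gives
$L(\x\vee\y)\le L(\x)\vee L(\y)$ and $U(\x\wedge\y)\ge U(\x)\wedge U(\y)$.
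The reverse inequalities follow from monotonicity. So $(L,U)$ is admissible,
and $L\le\tau\le U$ for a constant or a variable $\tau$. Every $\M(\x)$ then
contains a point with $t(\z)=\tau(\x)$, so $G$ still represents $P$ after $t$
is tied to $\tau$. Repeating this for the remaining thresholds, one at a
time, gives the required substitution.

Conversely, let $(L,U)$ be admissible and not trivial. For $\varepsilon>0$
and one Boolean variable $z$ put
\[
G(\x,z)=P(\x)+\varepsilon L(\x)(1-z)+\varepsilon\big(1-U(\x)\big)z .
\]
By (\ref{e:adm}) and monotonicity, $L$ and $-U$ satisfy (\ref{e:sub}) on the
modular pairs of $P$. So $G(\cdot,0)$ and $G(\cdot,1)$ are submodular for
small $\varepsilon$. The difference
$G(\cdot,1)-G(\cdot,0)=\varepsilon(1-U-L)$ is non-increasing, so $G$ is
submodular. We have $G(\x,z)\ge P(\x)$, with equality exactly when
$L(\x)\le z\le U(\x)$. Thus $G$ represents $P$, and no substitution for $z$
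gives $P$.
\end{proof}

In particular, rigidity is not affected by adding an affine function or by
multiplying by a positive constant. It also controls representations by
summation. We use the four functions theorem \cite{AD}: if non-negative
functions on a finite distributive lattice satisfy
$\alpha(\z)\beta(\z')\le\gamma(\z\wedge\z')\delta(\z\vee\z')$ for all
$\z,\z'$, then $\sum\alpha\cdot\sum\beta\le\sum\gamma\cdot\sum\delta$.

\begin{thm}\label{t:sum}
Let $P$ be rigid, and let a submodular energy $G$ represent $P$ by summation.
Then $G(\x,\z(\x))-P(\x)$ is an affine function for some substitution
$\z(\x)$.
\end{thm}

\begin{proof}
Take a threshold $t$ and put
\[
q(\x,\xi)=\sum_{\z:\ t(\z)=\xi}e^{-G(\x,\z)}\quad(\xi=0,1),\qquad
p(\x)=e^{P(\x)}q(\x,1).
\]
Then $1-p(\x)=e^{P(\x)}q(\x,0)$. By the four functions theorem,
\[
q(\x,\xi)\,q(\y,\xi')\le
q(\x\wedge\y,\xi\wedge\xi')\,q(\x\vee\y,\xi\vee\xi').
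\]
Taking $\x\le\y$, $\xi=1$, $\xi'=0$ shows that $p$ is non-decreasing.

Now let $\x,\y$ be a modular pair with $b=p(\x)\le c=p(\y)$. Put
$a=p(\x\wedge\y)$ and $d=p(\x\vee\y)$, so that $a\le b\le c\le d$. Taking
$\xi=\xi'$ gives $ad\ge bc$ and $(1-a)(1-d)\ge(1-b)(1-c)$. The combination of
these inequalities with weights $1-\theta$ and $\theta$ is equivalent to
\[
(\theta-a)(\theta-d)\ge(\theta-b)(\theta-c),\qquad 0\le\theta\le1 .
\]
For $\theta=a$ it forces $a=b$, and for $\theta=d$ it forces $c=d$.

Consequently the indicator of each set $\{p\ge\theta\}$, taken as both $L$
and $U$, is an admissible pair. By Theorem~\ref{t:crit} this indicator is a
constant or a variable. These sets are nested, so $p$ depends on at most one
variable $x_i$. Let $p_0\le p_1$ be its values at $x_i=0,1$. Choose $\tau=0$
if $p_1<1$. Otherwise choose $\tau=1$ if $p_0>0$, and $\tau=x_i$ if $p_0=0$.
In each case $e^{P(\x)}q(\x,\tau(\x))$ is a positive function of $x_i$ alone.
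So after $t$ is tied to $\tau$, the energy represents by summation the sum of
$P$ and an affine function. This sum is again rigid, and we continue with the
remaining thresholds.
\end{proof}

\section{Embedding of Submodular Polynomials in Rigid Ones}

We first build one rigid polynomial in thirteen variables. Let
$X=\mathbb F_2^4$, let $s$ be a two-dimensional subspace of $X$, and let $Y$
be the set of the twelve vectors outside $s$. We identify a vector of $Y$
with the subspace it spans, and put $E=Y\cup\{s\}$. Thus $E$ consists of
thirteen subspaces, and each non-zero vector of $X$ lies in exactly one of
them. For $S\subseteq E$ let $\langle S\rangle$ be the span of its elements,
and put
\[
\varphi(S)=\dim\langle S\rangle .
\]
This function is submodular.

\begin{lem}\label{l:phi}
The polynomial $\varphi$ is rigid.
\end{lem}

\begin{proof}
For a subspace $K$ let $E_K$ be the set of elements of $E$ contained in $K$.
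Then $E_K\cap E_{K'}=E_{K\cap K'}$. The set $E_K$ spans $K$ unless $K$ is a
one-dimensional subspace of $s$. By the dimension formula, $E_K,E_{K'}$ is
therefore a modular pair whenever $K\cap K'$ contains an element of $E$. This
is so, in particular, when $\dim(K\cap K')\ge2$.

Let $(L,U)$ be admissible. We may assume $L(E)=U(E)=1$. Let $\Lambda$ be the
set of linear functionals $\xi$ on $X$ with $U(E_{\ker\xi})=1$. It contains
$0$. If $\xi,\xi'\in\Lambda$, then $U(E_{\ker\xi\cap\ker\xi'})=1$ by
(\ref{e:adm}), and so $\xi+\xi'\in\Lambda$. Hence $\Lambda$ is a vector
space, and there is a subspace $Q\subseteq X$ such that for every hyperplane
$H$
\[
U(E_H)=1\iff H\supseteq Q .
\]
We prove two claims about an element $e\in E$.

\emph{If $Q\subseteq e$, then $U(\{e\})=1$.} Indeed, $U(E_H)=1$ for all
hyperplanes $H\supseteq e$. Intersect them one at a time. Each step uses a
modular pair, and the last set obtained is $E_e=\{e\}$.

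\emph{If $e$ contains a non-zero vector $w\in Q$, then $L(E-e)=0$.} Let
$H_1,\ldots,H_8$ be the hyperplanes that do not contain $w$. For each of them
$L(E_{H_k})\le U(E_{H_k})=0$. Every element other than $e$ misses $w$ and so
lies in some $H_k$. Thus the union of the sets $E_{H_k}$ is $E-e$. By
(\ref{e:adm}) it is enough to check that
$T=E_{H_1}\cup\dots\cup E_{H_{k-1}}$ and $E_{H_k}$ form a modular pair for
every $k\ge2$. For $k=2$ this is known. Let $k\ge3$. The third hyperplane
through $H_1\cap H_2$ contains $w$, so $H_k\cap H_1$ and $H_k\cap H_2$ are
distinct two-dimensional subspaces. Hence $T\cap E_{H_k}$ spans $H_k$, while
$T$ spans $X$. Both sides of (\ref{e:sub}) equal $7$, and the claim follows.

If $Q=0$, apply the first claim to two distinct vectors of $Y$. Their
singletons form a modular pair, so $U(\varnothing)=1$.

Let $Q\ne0$. Suppose two distinct elements $e,e'$ contain non-zero vectors of
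$Q$. The set $E-e-e'$ has at least ten vectors and so spans $X$. Then
$E-e,E-e'$ is a modular pair, and the second claim gives $L(E)=0$, contrary
to our assumption. Therefore $Q$ lies in one element $e$, and the two claims
give the last alternative of (\ref{e:triv}).
\end{proof}

For $A\subseteq Y$ put $\mu(A)=\frac12\dim(\langle A\rangle\cap s)$. This
function is non-decreasing, $\mu(\varnothing)=0$, $\mu(Y)=1$, and
\begin{equation}\label{e:mu}
\varphi(A+s)=\varphi(A)+2-2\mu(A).
\end{equation}
Fix $y_0\in Y$, let $w_1,w_2,w_3$ be the non-zero vectors of $s$, and put
$D_k=\{y_0,\,y_0+w_k\}$. For $k\ne l$ we have the values
\begin{equation}\label{e:diamond}
\begin{array}{c|cccc}
 & D_k\cap D_l & D_k & D_l & D_k\cup D_l\\ \hline
\varphi & 1&2&2&3\\
\mu & 0&1/2&1/2&1
\end{array}
\end{equation}

We now replace each variable of a given polynomial by the value of $\mu$ on a
separate copy of $Y$. The three sets $D_k$ will prevent an auxiliary variable
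from recording this value.

\begin{thm}\label{t:embed}
For every submodular polynomial $P$ in $n$ variables there is a rigid
submodular polynomial $F$ in $n$ blocks of twelve variables with the
following properties.

a) $P$ is obtained from $F$ by fixing ten variables in each block and
identifying the other two.

b) The variables of each monomial of $F$ lie in one block, or in the blocks
that correspond to the variables of one monomial of $P$.
\end{thm}

\begin{proof}
An affine function can be added to $F$ at the end. So we may assume that $P$
has no constant or linear terms, and it is enough to obtain a) up to an
affine function.

Regard $P$ as a polynomial on $[0,1]^n$. By multilinearity $P_{i,j}\le0$
there. Hence $-\lambda_i\le P_i\le0$, where $\lambda_i=-P_i(1,\ldots,1)$. For
$A_1,\ldots,A_n\subseteq Y$ define
\[
F(A_1,\ldots,A_n)=P\big(\mu(A_1),\ldots,\mu(A_n)\big)
+\sum_{i=1}^n\frac{\lambda_i}{2}\,\varphi(A_i).
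\]
Property b) is clear. Take $A_i=\{y_0\}$ for $x_i=0$ and $A_i=D_1\cup D_2$
for $x_i=1$. By (\ref{e:diamond}), $F$ becomes
$P(\x)+\sum_i\lambda_i(x_i+\frac12)$, which proves a).

Single out a block $i$. Write the argument of $F$ as $(A,\omega)$, where
$A=A_i$ and $\omega$ is the state of the other blocks. Denote by $\mathbf0$
and $\mathbf1$ the states in which the other blocks are all empty and all
full. Since $P$ is affine in its $i$-th argument, (\ref{e:mu}) gives
\begin{align}
F(A,\omega)&=c(\omega)+\frac{\lambda_i}{2}\varphi(A)
-\sigma(\omega)\lambda_i\,\mu(A)\label{e:block1}\\
&=c'(\omega)+\frac{\lambda_i}{2}
\Big(\big(1-\sigma(\omega)\big)\varphi(A)+\sigma(\omega)\varphi(A+s)\Big).
\label{e:block2}
\end{align}
Here $0\le\sigma(\omega)\le1$. If $\lambda_i>0$, then $\sigma(\mathbf0)=0$
and $\sigma(\mathbf1)=1$; if $\lambda_i=0$, the choice of $\sigma$ is
immaterial. By (\ref{e:block2}), second derivatives of $F$ within a block are
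non-positive. A second derivative across blocks $i$ and $j$ is the product of
a value of $P_{i,j}$ and two increments of $\mu$, so it is non-positive too.
Thus $F$ is submodular.

Suppose $F$ has an admissible pair $(L,U)$ that is not trivial. We derive a
contradiction in three steps.

\emph{Step 1.} For every block $i$,
\begin{equation}\label{e:ends}
L(Y,\mathbf0)=0,\qquad U(\varnothing,\mathbf1)=1 .
\end{equation}
To see this, map the subsets of $E$ to arguments of $F$ by
$A\mapsto(A,\mathbf0)$ and $A+s\mapsto(A,\mathbf1)$. The map preserves unions
and intersections. By (\ref{e:block2}), its composition with $F$ is
$\frac{\lambda_i}2\varphi$ plus an affine function. So it takes modular pairs
of $\varphi$ to modular pairs of $F$, and its compositions with $L$ and $U$
are admissible for $\varphi$. By Lemma~\ref{l:phi} and Theorem~\ref{t:crit}
they enclose a constant or a variable. If this is a constant or a variable of
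$Y$, then (\ref{e:triv}) shows that $(L,U)$ itself is trivial. So it is the
variable $s$, and this is (\ref{e:ends}).

\emph{Step 2.} If $A\subseteq A'$ and $\mu(A)=\mu(A')$, then for every
$\omega$
\begin{equation}\label{e:flat}
L(A',\omega)=L(A,\omega),\qquad U(A',\omega)=U(A,\omega).
\end{equation}
Indeed, by (\ref{e:block1}) the difference $F(A',\omega)-F(A,\omega)$ does
not depend on $\omega$. So $(A,\omega),(A',\mathbf0)$ is a modular pair, and
so is $(A',\omega),(A,\mathbf1)$. Hence
\[
L(A',\omega)=L(A,\omega)\vee L(A',\mathbf0),\qquad
U(A,\omega)=U(A',\omega)\wedge U(A,\mathbf1).
\]
By (\ref{e:ends}), $L(A',\mathbf0)=0$ and $U(A,\mathbf1)=1$, and
(\ref{e:flat}) follows.

\emph{Step 3.} By (\ref{e:diamond}) and (\ref{e:block1}), the pair
$(D_k,\omega),(D_l,\omega)$ is modular for every $\omega$ and all $k\ne l$.
Applying (\ref{e:flat}) to $D_k\cup D_l\subseteq Y$ and to
$\varnothing\subseteq D_k\cap D_l$, we get
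\begin{equation}\label{e:maj}
L(Y,\omega)=L(D_k,\omega)\vee L(D_l,\omega),\qquad
U(\varnothing,\omega)=U(D_k,\omega)\wedge U(D_l,\omega).
\end{equation}
Write $Y^j$ and $\varnothing^j$ for the states in which the first $j$ blocks
are all full and all empty. We show by induction on $j$ that
\[
L(Y^j,\eta)\le U(\varnothing^j,\eta)
\]
for every state $\eta$ of the remaining blocks. For $j=0$ this is $L\le U$.
Suppose it holds for $j$, and let $L(Y^j,Y,\eta)=1$. By the first equality of
(\ref{e:maj}), $L(Y^j,D_k,\eta)=1$ for at least two of the three indices $k$.
For these indices $U(\varnothing^j,D_k,\eta)=1$ by the induction hypothesis.
The second equality of (\ref{e:maj}) gives
$U(\varnothing^j,\varnothing,\eta)=1$.

For $j=n$ we obtain $L(Y^n)\le U(\varnothing^n)$. So $(L,U)$ encloses a
constant, a contradiction. By Theorem~\ref{t:crit}, $F$ is rigid.
\end{proof}

\begin{cor}\label{c:class}
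Let $\mathcal C$ be a class of submodular energies closed under
substitutions. If every submodular polynomial is represented by minimization
by a member of $\mathcal C$, then $\mathcal C$ contains every submodular
polynomial. The same holds for summation if $\mathcal C$ is also closed under
adding affine functions to Boolean polynomials.
\end{cor}

\begin{proof}
Given $P$, take $F$ from Theorem~\ref{t:embed}. It is represented by a member
of $\mathcal C$. By rigidity, or by Theorem~\ref{t:sum}, it belongs to
$\mathcal C$. By property a), so does $P$.
\end{proof}

The argument applies to any measure of complexity that substitutions do not
increase. For example, a submodular polynomial that represents $F$ by
minimization has at least as many monomials as $P$.

\section{Non-Representability of Some Submodular Polynomials by Simpler
Energies}

By Proposition~\ref{p:subst} and Theorem~\ref{t:sum}, a submodular
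representation of a non-affine rigid polynomial, in either sense, has at
least the order and at least the clique size of that polynomial. We now apply
this to explicit polynomials.

\subsection{Energies of smaller order}

For $d\ge4$ let $\V=\{1,\ldots,d\}$, $B=\{3,\ldots,d\}$ and
\[
R(\x)=-(x_1+x_2)\sum_{b\in B}x_b-(1-x_1)(1-x_2)\prod_{b\in B}x_b .
\]
For $d=4$ this is, up to an affine function, the non-representable polynomial
of \cite{ZCJ}.

\begin{thm}\label{t:order}
The polynomial $R$ is submodular, rigid and of order $d$. Every submodular
energy that represents it, by minimization or by summation, has order at
least $d$.
\end{thm}

\begin{proof}
The degree of $R$ is $d$. For distinct $b,b'\in B$,
\begin{gather*}
R_{1,2}=-\prod_{k\in B}x_k,\qquad
R_{1,b}=-1+(1-x_2)\prod_{k\in B-b}x_k,\\
R_{b,b'}=-(1-x_1)(1-x_2)\prod_{k\in B-b-b'}x_k,
\end{gather*}
and $R_{2,b}$ is analogous to $R_{1,b}$. So $R$ is submodular. Direct
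evaluation shows that the following pairs are modular, where $a\in\{1,2\}$:

(i) any two sets with the same non-empty intersection with $\{1,2\}$;

(ii) $T+1$ and $T+2$, for $T\subsetneq B$;

(iii) $B$ and $B-b+a$, for $b\in B$.

\noindent Let $(L,U)$ be admissible. We verify one of the alternatives
(\ref{e:triv}).

Suppose $L(B)=1$. Then $U(B)=1$, and (iii) gives $U(B-b)=U(B-b+a)$ for all
$b$ and $a$. Let $J=\{b\in B: U(B-b)=0\}$. For $b\in J$ we have
$L(B-b+a)=0$. If $J$ had two elements, (i) would give $L(B+1)=0$, which is
false. So $|J|\le1$, and in particular $J\ne B$. Intersecting the sets
$B-b+a$ over $b\in B\setminus J$ and using (i), we get $U(J+a)=1$ for both
$a$. By (ii), $U(J)=1$. If $J=\varnothing$, we are done. If $J=\{b\}$, then
(ii) also gives $L(\V-b)=L(B-b+1)\vee L(B-b+2)=0$, and we are done again.

Suppose $L(B)=0$. Then (iii) gives $L(B+a)=L(B-b+a)$ for all $b$ and $a$. If
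$L(B+a)=1$, it follows that $U(B-b+a)=1$ for all $b$, and $U(\{a\})=1$ by
(i). If this happens for both values of $a$, then $U(\varnothing)=1$ by (ii).
If it happens for exactly one, say $a=1$, then $U(\{1\})=1$ and
$L(\V-1)=L(B+2)=0$. If it happens for neither, then $L(\V-b)=0$ for all
$b\in B$ by (ii), and $L(\V)=0$ by (i).
\end{proof}

Rigidity rests on exact equalities. Nevertheless, the obstruction to lowering
the order persists under small changes of the coefficients.

\begin{cor}
For every $d\ge4$ there is a non-empty open set of polynomials in $d$
variables that are submodular and are not represented by minimization by any
submodular Boolean polynomial of order less than $d$.
\end{cor}

\begin{proof}
We use the reduction of \cite{RRLT}. Let a submodular Boolean polynomial $G$
of order less than $d$ represent $P$. By (\ref{e:min}), $\M(\x)$ has a least
element $\z^*(\x)$, and its coordinates are non-decreasing Boolean functions
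of $\x$. Identify the auxiliary variables that have the same function, and
add unused variables for the functions that do not occur. The auxiliary
variables are now indexed by all non-decreasing Boolean functions, and
$\z^*(\x)$ does not depend on $P$ or $G$.

The conditions that $G$ is submodular of order less than $d$, that
$G(\x,\z)\ge P(\x)$, and that $G(\x,\z^*(\x))=P(\x)$ are finitely many linear
conditions on $(P,G)$. So the representable $P$ form a projection of a
polyhedral cone, which is closed. It does not contain $R$. For small
$\varepsilon>0$ it therefore does not contain
$R-\varepsilon\sum_{i<j}x_ix_j$, which is an interior point of the cone of
submodular polynomials.
\end{proof}

\subsection{Energies with small cliques}

Let $n\ge4$ be even. Split the edges of the cycle $\mathbb Z_n$ into two
perfect matchings $M'$ and $M''$. Denote the neighbours of $r$ in them by
$r'$ and $r''$. Take variables $x_r$, $r\in\mathbb Z_n$, and two more
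variables $u,v$, and put
\begin{multline*}
W=-(1-u+uv)\sum_{\{r,k\}\in M'}x_rx_k-(1-v+uv)\sum_{\{r,k\}\in M''}x_rx_k\\
-(u+v-uv)\sum_r x_r-\frac n2\,uv .
\end{multline*}
This polynomial has order four. Its second derivatives are
\begin{equation}\label{e:wheel}
\begin{aligned}
W_{r,r'}&=-(1-u+uv), & W_{r,u}&=-(1-v)(1-x_{r'})-v\,x_{r''},\\
W_{r,r''}&=-(1-v+uv), & W_{r,v}&=-(1-u)(1-x_{r''})-u\,x_{r'},\\
W_{u,v}&=\sum_r x_r(1-x_{r+1})-\frac n2 ,
\end{aligned}
\end{equation}
and $W_{r,k}=0$ for non-adjacent $r,k$. So $W$ is submodular.

\begin{lem}\label{l:wheel}
The polynomial $W$ is rigid.
\end{lem}

\begin{proof}
Let $\V=\mathbb Z_n\cup\{u,v\}$, and let $(L,U)$ be admissible with $L(\V)=1$
and $U(\varnothing)=0$. Call a set $S$ \emph{positive} if $L(S)=1$, and
\emph{negative} if $U(\V\setminus S)=0$. Both families are non-empty and
closed under taking supersets. Since $L\le U$, every positive set meets every
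negative set. By (\ref{e:triv}) we must find an element common to all
positive and all negative sets.

The derivatives (\ref{e:wheel}) have two symmetries. The first exchanges $u$
with $v$ and shifts the cycle by one, so that $M'$ and $M''$ are exchanged.
The second complements all variables and exchanges $u$ with $v$. By the
second, every general statement about positive sets holds for negative sets
with $u$ and $v$ exchanged and with $r',r''$ unchanged. We call this the
\emph{dual} statement.

We use (\ref{e:adm}) in the following form.

\smallskip
($*$) If $S$ is positive, $i,j\in S$ are distinct and $W_{i,j}(S)=0$, then
$S-i$ or $S-j$ is positive.
\smallskip

\noindent By ($*$), a minimal positive set lies in some $\{u,v,r,r+1\}$. It
does not contain a triple $\{u,v,k\}$, because it would miss $k'$ or $k''$,
and $W_{k,v}$ or $W_{k,u}$ would vanish. It is not $\{u,r,r'\}$ or
$\{v,r,r''\}$, where $W_{r,r'}$ or $W_{r,r''}$ vanishes. This proves the
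first of the rules below. The other three follow by adding one element
($u$, $r'$ and $v$, respectively) and applying ($*$).

\smallskip
(a) A minimal positive set with more than two elements has the form
$\{u,r,r''\}$ or $\{v,r,r'\}$.

(b) If $\{r,r'\}$ is positive, so is $\{u,r\}$ or $\{u,r'\}$.

(c) If $\{u,r\}$ is positive, so is $\{r,r'\}$ or $\{u,r'\}$.

(d) If $\{u,r\}$ is positive, so is $\{v,r\}$ or $\{u,v\}$.
\smallskip

\noindent We use the same letters for the images of these rules under the
first symmetry.

Call the sets $\{u,r\}$ and $\{v,r\}$ \emph{spokes}. We claim that some spoke
is positive. Take a minimal positive set. If it is not contained in a spoke,
there are three possibilities. For an edge of the cycle, use (b). For
$\{u,v\}$, add all even $r$. Then $W_{u,v}=0$, and ($*$) removes one of $u,v$
and then all but one of the added elements. For a triple, say $\{u,r,r''\}$,
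add $r'$ and apply ($*$) first to $r,u$ and then to $r',r''$. What remains is
a spoke or an edge of the cycle. The claim follows. Dually, some spoke $T$ is
negative.

Suppose first that $\{u,v\}$ is not positive. By (d), both $\{u,r\}$ and
$\{v,r\}$ are positive for some $r$, and so $r\in T$. If $\{u,v\}$ were
negative, no edge of the cycle would be positive. By (c) and (d), $\{u,r'\}$
and $\{v,r'\}$ would be positive, and the spoke $T$ would contain $r'$ as
well, which is impossible. So $\{u,v\}$ is not negative. By the dual of (d),
both $\{u,r\}$ and $\{v,r\}$ are negative. Each spoke that misses $r$ is
disjoint from one of them, so it is not positive. By (c), $\{r,r'\}$ and
$\{r,r''\}$ are positive, and dually they are negative. A minimal positive
set without $r$ would thus contain $u,v,r',r''$, contrary to (a). Hence $r$
lies in all positive sets, and dually in all negative sets.

The case when $\{u,v\}$ is not negative is dual. Suppose, finally, that
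$\{u,v\}$ is both positive and negative. Then no edge of the cycle is
positive or negative. By the first symmetry we may assume that a spoke
$\{u,r\}$ is positive. By (c), so is $\{u,r'\}$. The spoke $T$ meets both, so
$T=\{u,k\}$ for some $k$. By the dual of (c), $\{u,k''\}$ is negative. A
minimal positive set without $u$ would contain $\{v,k,k''\}$, contrary to
(a). A minimal negative set without $u$ would contain $\{v,r,r'\}$, contrary
to the dual of (a). So $u$ is the required element.
\end{proof}

Call $h$ a \emph{summand} of $P$ if both $h$ and $P-h$ are submodular. Then
$P_{i,j}\le h_{i,j}\le0$, so $h_{i,j}$ vanishes wherever $P_{i,j}$ does.
Summands, in the absence of auxiliary variables, are also studied as
Minkowski summands of polytopes. In that setting Poullot \cite{Pou} found by
computer high-dimensional indecomposable examples on graphs without $K_5$.

\begin{thm}\label{t:clique}
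Every submodular energy that represents the polynomial $W$ of order four in
$n+2$ variables, by minimization or by summation, has clique size at least
$n+2$.
\end{thm}

\begin{proof}
By Lemma~\ref{l:wheel} it is enough to show that $W$ has clique size $n+2$.
Let $h$ be a summand of $W$. Fix $r$, and let $D(u,v;\alpha,\beta)$ be the
derivative $h_r$ at $x_{r'}=\alpha$, $x_{r''}=\beta$, with the other $x_k$
equal to zero. The zeros of $W_{r,u}$, $W_{r,r'}$ and $W_{r,v}$ in
(\ref{e:wheel}) give, in this order,
\[
D(0,0;1,0)=D(1,0;1,0)=D(1,0;0,0)=D(1,1;0,0).
\]
Symmetrically, $D(0,0;0,1)=D(1,1;0,0)$. Subtracting $D(0,0;0,0)$, we see that
$x_rx_{r'}$ and $x_rx_{r''}$ have the same coefficient in $h$. So all
monomials $x_rx_{r+1}$ have one coefficient $\kappa(h)$.

Since $\kappa(W)=-1$, any decomposition of $W$ into submodular terms has a
term $h$ with $\kappa(h)\ne0$. This term depends on every $x_r$. With all
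$x_k=0$, its derivative $h_{r,r'}$ equals $\kappa(h)$ at $(u,v)=(0,0)$ and
vanishes at $(1,0)$. So it depends on $u$, and likewise on $v$.
\end{proof}

The variables $u$ and $v$ interact with all others, whereas energies in image
processing usually have only short-range interactions.
Theorem~\ref{t:embed} gives examples of this kind too.

\begin{thm}\label{t:local}
For every $n\ge9$ there is a submodular polynomial $F$ of order at most $48$,
in $n$ cyclically ordered blocks of twelve variables, with the following
properties. Each monomial of $F$ lies within five consecutive blocks. Every
submodular energy that represents $F$, by minimization or by summation, has
clique size at least $n$.
\end{thm}

\begin{proof}
For $r\in\mathbb Z_n$ put $s_r=2x_r-1$, and let
\begin{multline*}
P=-\sum_r\big(s_rs_{r+1}s_{r+2}s_{r+3}+s_rs_{r+1}s_{r+3}s_{r+4}
+s_rs_{r+2}\big)\\
-5\sum_r s_r(s_{r+1}+s_{r+3}+s_{r+4}).
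\end{multline*}
A pair of indices at distance $1$, $3$ or $4$ occurs in at most five of the
quartic products, so its second derivative is non-positive. For distance $2$,
\[
\tfrac14P_{r+1,r+3}=-(1+s_rs_{r+2}+s_{r+2}s_{r+4}+s_rs_{r+4}).
\]
This equals $-4$ if $s_r=s_{r+2}=s_{r+4}$, and $0$ otherwise. Thus $P$ is
submodular.

Let $h$ be a summand of $P$, written as a multilinear polynomial in the
$s_r$. Then $(s_r-s_{r+4})\,s_{r+2}\,h_{r+1,r+3}=0$ at every point of the
cube. Averaging over the cube shows that $s_rs_{r+1}s_{r+2}s_{r+3}$ and
$s_{r+1}s_{r+2}s_{r+3}s_{r+4}$ have the same coefficient in $h$, for every
$r$. In any decomposition of $P$ into submodular terms this common
coefficient is non-zero for some term. That term depends on all $n$
variables, so $P$ has clique size $n$.

Let $F$ be the rigid polynomial of Theorem~\ref{t:embed}. Property b) gives
the bounds on its order and range. By property a) and
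Proposition~\ref{p:subst}, its clique size is at least $n$.
\end{proof}

The Gibbs distribution of this $F$ is log-supermodular and is a Markov field
on a graph of bounded degree. Yet it is not a marginal of any product of
log-supermodular factors in fewer than $n$ variables each, whatever latent
variables with finite totally ordered label sets are added. We have not tried
to lower the constants $12$ and $48$. In particular, we do not know whether
Theorem~\ref{t:local} holds with order four.

\end{document}
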